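# Logical and Topological Complexity in Parametric Logic: A Proof without Derivations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Sharma and Stephan measure the complexity of a formula in two ways: logically, through weak forms of compactness, and topologically, through Borel and difference hierarchies of definable sets. Their main theorem asserts that the two measures agree on every formula decided by all possible knowledge bases. We replace their calculus of derivations by a notion of interior, and obtain both directions from two short lemmas and one transfinite induction. The original statement needs a correction, since we show that it can fail at the second level. With one definition amended, we prove it for all paradigms and all ordinals. The unamended statement follows in every paradigm where it is true.

## 1 Introduction

A set is open when each of its points has a neighbourhood that misses the complement. The difference hierarchy arises from relaxing this test: the neighbourhood may meet the complement, but only in a set of lower rank. The $\beta$-weak compactness of Martin, Sharma and Stephan [7, 8] follows the same pattern. Finite evidence supports a formula if, wherever that evidence misleads, the negation can be inferred at a lower layer. This suggests comparing logic and topology one world at a time.

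The comparison is Proposition 34 of [8], whose proof is the only one we know for all levels. It introduces traces and derivations (Definitions 19–21, Notation 22) and uses histories to show that they capture the logical hierarchies (Lemmas 23 and 24). It then needs a further double induction for each direction (Proposition 32, Lemma 33) and a reduction to paradigms without facts. We use none of these results. Our induction hypothesis attaches a single definable set to each auxiliary premise, and that set replaces the premise's entire derivation.

**Proposition 34 of [8] is false as stated** (Examples 14 and 15 below). Its proof uses a closure property that the definable Borel classes of [8] can lack. We build this property into their definition, leave the logical hierarchies unchanged, and prove the following.

- With the amended classes, the equivalence holds with no restriction on the paradigm or the ordinals (Proposition 12).
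- With the original classes, the direction from topology to logic always holds, and so does the equivalence on the first level. The full equivalence holds exactly when the closure property does (Corollary 13).
- After a countable extension of the language, the amended classes are the definable members of the usual Borel and difference classes (Proposition 16).

The recursive description of the difference hierarchy comes from [8], and our Lemma 11 is a pointwise counterpart of Proposition 32 and Lemma 33 there. Ranking points by the alternation between a set and its complement goes back to Hausdorff's residues (see [4, §22.E]) and Wadge's remainders [10], which Alexander [1] relates to mind changes. Other links between topology and classification appear in [5, 6]. The Borel hierarchy of nonmetrizable spaces is Selivanov's [9]; see also [2].

Sections 2 and 3 fix notation and recall the logical notions. Section 4 proves the equivalence and then examines the original formulation. Section 5 gives a direct proof of the companion result on mind changes, and Section 6 concludes.

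## 2 General notation

The letters $\alpha,\alpha'$ denote nonnull ordinals, and $\beta,\beta',\gamma$ arbitrary ordinals. Inductions on pairs $(\alpha,\beta)$ follow the lexicographic order. For a doubly indexed family of sets we write

$$X_{\alpha,<\beta}=\bigcup_{\gamma<\beta}X_{\alpha,\gamma},\qquad X_{<\alpha}=\bigcup_{\alpha'<\alpha}\ \bigcup_{\beta'}X_{\alpha',\beta'}.$$

Complements $\overline A$ and empty intersections are taken in the class $\mathcal W$ of worlds introduced next. We speak of its subclasses as sets.

## 3 Logical paradigms

### 3.1 Parameters and intended models

A *paradigm* $\mathcal P=(\mathcal V,\mathcal L,\mathcal W,\mathcal D,\mathcal F)$ consists of:

- a countable vocabulary $\mathcal V$;
- a countable fragment $\mathcal L$ of $\mathcal L^{\mathcal V}_{\omega_1\omega}$, the *formulas*;
- a class $\mathcal W$ of structures, the *worlds*;
- two sets of formulas, the *data* $\mathcal D$ and the *facts* $\mathcal F$.

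A formula holds in a world when its universal closure does. We write $\mathrm{Mod}$ for the set of models in $\mathcal W$, and call the sets $\mathrm{Mod}(\varphi)$, $\varphi\in\mathcal L$, *definable*. They form a countable Boolean algebra, with $\overline{\mathrm{Mod}(\varphi)}=\mathrm{Mod}(\neg\forall\varphi)$.

**Notation 1** The *diagram* of a world $M$ is $T_M=\{d\in\mathcal D: M\models d\}$. The set of *possible knowledge bases* is

$$\mathcal B=\{T_M\cup F: M\in\mathcal W,\ F\subseteq\mathcal F,\ M\models F\}.$$

For $T\in\mathcal B$, let $[T]$ be the set of members of $\mathrm{Mod}(T)$ whose diagram is $\subseteq$-minimal among the diagrams of members of $\mathrm{Mod}(T)$.

The generalized consequence relation $T\models^{\mathcal D}_{\mathcal W}\varphi$ of [8] is the inclusion $[T]\subseteq\mathrm{Mod}(\varphi)$. We say that $T$ *decides* $A$ if $[T]\subseteq A$ or $[T]\subseteq\overline A$. A set of worlds is *saturated* if membership in it depends only on the diagram.

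The diagram of any model of $T_M\cup F$ includes $T_M$, and $M$ attains this bound. This gives the following.

**Property 2** *For every world $M$, we have $T_M\in\mathcal B$ and $M\in[T_M]$. For every $T\in\mathcal B$, the set $[T]$ is nonempty and all its members have diagram $T\cap\mathcal D$. Hence a saturated set that meets $[T]$ includes $[T]$.*

### 3.2 Logical hierarchies

The next definitions are Definitions 12 and 16 of [8], with each inferred formula replaced by its set of models. Nothing is lost, since the recursion uses inferred formulas only through their models.

**Definition 3** For $T\in\mathcal B$, let $\Lambda_{\alpha,\beta}(T)$ consist of the definable sets $A\supseteq[T]$ for which some finite $K\subseteq T$ and finite $H\subseteq\Lambda_{<\alpha}(T)$ satisfy:

$(\star)$ for all $T'\in\mathcal B$ with $K\subseteq T'$ and $[T']\subseteq\bigcap H$, either $[T']\subseteq A$ or $\overline A\in\Lambda_{\alpha,<\beta}(T')$.

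**Definition 4** Let $\beta>0$. A definable set $A$ is $\Sigma^{\mathcal P}_{\alpha,\beta}$ if $A\in\Lambda_{\alpha,<\beta}(T)$ for all $T\in\mathcal B$ with $[T]\subseteq A$.

In every hierarchy considered here, a set is $\Pi$ if its complement is $\Sigma$, and $\Delta$ if it is both. A formula has the complexity of its set of models.

## 4 Connections with topology

### 4.1 Topological hierarchies

Let $\mathbb W$ be the space on $\mathcal W$ whose basic open sets are the $\mathrm{Mod}(K)$ with $K\subseteq\mathcal D$ finite.

**Definition 5** Let $O$ be a family of definable sets that contains $\emptyset$. Put $\mathrm{Diff}_0(O)=\{\emptyset\}$ and $\mathrm{Diff}_1(O)=O$. For $\beta>1$, let $\mathrm{Diff}_\beta(O)$ consist of the definable sets of the form

$$\bigcup_{i\in\mathbb N}(U_i\setminus Z_i),\tag{1}$$

where $U_i\in O$, $Z_i\in\mathrm{Diff}_{\beta_i}(O)$ with $0<\beta_i<\beta$, and $Z_i$ agrees with $Z_j$ on $U_i\cap U_j$ for all $i,j$.

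Definitions 28 and 29 of [8] now read as follows.

**Definition 6** A definable set is in $\Sigma^{\mathcal L}_\alpha$ if it is a union of basic open sets and complements of members of classes $\Sigma^{\mathcal L}_{\alpha'}$, $\alpha'<\alpha$. Put $\Sigma^{\mathcal L}_{\alpha,\beta}=\mathrm{Diff}_\beta(\Sigma^{\mathcal L}_\alpha)$.

(The $\Pi$ clause of [8, Definition 29] omits to dualize the agreement condition. We take $\Pi$ to be dual to $\Sigma$, as do Definition 25 and the proofs in [8].)

The amendment lets each level use finite intersections of sets from all layers of the earlier levels.

**Definition 7** An *$\alpha$-cell* is a set $\mathrm{Mod}(K)\cap\bigcap H$, where $K\subseteq\mathcal D$ and $H\subseteq\Sigma^*_{<\alpha}$ are finite. A definable set is in $\Sigma^*_\alpha$ if it is a union of $\alpha$-cells. Put $\Sigma^*_{\alpha,\beta}=\mathrm{Diff}_\beta(\Sigma^*_\alpha)$.

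**Property 8** *All members of $\Sigma^*_{\alpha,\beta}$ are saturated. If $Z\in\Sigma^*_{\alpha,\beta}$ and $V\in\Sigma^*_\alpha$, then $V\cap Z\in\Sigma^*_{\alpha,\beta}$.*

*Proof.* Basic open sets are saturated, and unions, intersections and differences preserve saturation. The second claim is trivial for $\beta=0$. For $\beta=1$, the intersection of two $\alpha$-cells is an $\alpha$-cell. For $\beta>1$, replace $U_i$ by $V\cap U_i$ in (1). ∎

### 4.2 Equivalence of logical and topological complexity

**Definition 9** Let $A$ be definable. A set $U\in\Sigma^*_\alpha$ is *$(\alpha,\beta)$-good for $A$* if $U\setminus A\in\Sigma^*_{\alpha,\beta}$. The *interior* $\mathrm{Int}_{\alpha,\beta}(A)$ is the union of the sets $U\cap A$ over all such $U$.

By Property 8, a good set remains good when intersected with a member of $\Sigma^*_\alpha$. The first lemma generalizes the fact that a set is open iff it is included in its interior.

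**Lemma 10** *For all definable $A$ and all $V\in\Sigma^*_\alpha$,*

$$V\cap A\in\Sigma^*_{\alpha,\beta}\iff V\cap A\subseteq\mathrm{Int}_{\alpha,<\beta}(A).$$

*Proof.* For $\beta=0$, both sides say that $V\cap A$ is empty. For $\beta=1$, both say that it is a union of members of $\Sigma^*_\alpha$. Let $\beta>1$.

Suppose that $V\cap A$ has the form (1). Intersecting with $V$, we may assume that each $U_i\subseteq V$. The agreement condition gives $U_i\setminus A=U_i\cap Z_i$, which is in $\Sigma^*_{\alpha,\beta_i}$ by Property 8. So each $U_i$ is $(\alpha,\beta_i)$-good for $A$, and these sets cover $V\cap A$.

Conversely, suppose that $V\cap A\subseteq\mathrm{Int}_{\alpha,<\beta}(A)$. Then $V\cap A$ is covered by the subsets of $V$ that are $(\alpha,\gamma)$-good for $A$ for some $\gamma<\beta$. They are definable, so we can list them as $(U_i)_{i\in\mathbb N}$, with repetitions if necessary. Taking $Z_i=U_i\setminus A$ represents $V\cap A$ in the form (1). (When $\gamma=0$, the set $Z_i$ is empty and we take $\beta_i=1$.) ∎

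In particular, taking $V=U$:

$$\text{if $U$ is $(\alpha,\beta)$-good for $A$, then } U\cap A\in\Sigma^*_{\alpha,\beta+1}.\tag{2}$$

The second lemma identifies interiors with logical layers.

**Lemma 11** *For all definable $A$ and all worlds $M$, the following are equivalent.*

(a) $M\in\mathrm{Int}_{\alpha,\beta}(A)$.

(b) $A\in\Lambda_{\alpha,\beta}(T)$ *for all $T\in\mathcal B$ with $M\in[T]$.*

(c) $A\in\Lambda_{\alpha,\beta}(T_M)$.

*Proof.* We use induction on $(\alpha,\beta)$. By Property 2, (b) implies (c).

*(a) implies (b).* Choose $U$, $(\alpha,\beta)$-good for $A$, with $M\in U\cap A$. Shrinking $U$, we may assume that it is an $\alpha$-cell $\mathrm{Mod}(K)\cap\bigcap H$. Let $M\in[T]$. We check that $K$ and $H$ satisfy Definition 3.

We have $K\subseteq T_M\subseteq T$. Also $[T]\subseteq A$, because $U\cap A$ is saturated by (2). Each $B\in H$ contains $M$ and lies in $\Sigma^*_{<\alpha}$. Hence $M\in\mathrm{Int}_{<\alpha}(B)$ by Lemma 10 with $V=\mathcal W$, and $B\in\Lambda_{<\alpha}(T)$ by induction.

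For $(\star)$, let $K\subseteq T'$ and $[T']\subseteq\bigcap H$, so that $[T']\subseteq U$. Suppose that some $N\in[T']$ lies outside $A$. Since $N\in U\cap\overline A$ and $U\cap\overline A\in\Sigma^*_{\alpha,\beta}$, Lemma 10 gives $N\in\mathrm{Int}_{\alpha,<\beta}(\overline A)$. By induction, $\overline A\in\Lambda_{\alpha,<\beta}(T')$.

*(c) implies (a).* Take $K\subseteq T_M$ and $H\subseteq\Lambda_{<\alpha}(T_M)$ as in Definition 3. For each $B\in H$, induction gives $M\in\mathrm{Int}_{<\alpha}(B)$. So by (2) there is $B'\in\Sigma^*_{<\alpha}$ with $M\in B'\subseteq B$. Then

$$U=\mathrm{Mod}(K)\cap\bigcap_{B\in H}B'$$

is an $\alpha$-cell, and $M\in U\cap A$.

Let $N\in U\cap\overline A$. Then $K\subseteq T_N$, and $[T_N]\subseteq U\subseteq\bigcap H$ by saturation. Since $N\in[T_N]\setminus A$, condition $(\star)$ yields $\overline A\in\Lambda_{\alpha,<\beta}(T_N)$. By induction, $N\in\mathrm{Int}_{\alpha,<\beta}(\overline A)$. As $N$ was arbitrary, Lemma 10 gives $U\cap\overline A\in\Sigma^*_{\alpha,\beta}$. Thus $U$ is $(\alpha,\beta)$-good for $A$. ∎

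The main result follows.

**Proposition 12** *Let $\mathcal P$ be any paradigm and $\alpha,\beta$ any nonnull ordinals. For every formula $\varphi$, the following are equivalent.*

- *$\varphi$ is $[\Sigma^{\mathcal P}_{\alpha,\beta},\Pi^{\mathcal P}_{\alpha,\beta},\Delta^{\mathcal P}_{\alpha,\beta}]$ and is decided by every member of $\mathcal B$.*
- *$\varphi$ is, respectively, $[\Sigma^*_{\alpha,\beta},\Pi^*_{\alpha,\beta},\Delta^*_{\alpha,\beta}]$.*

*Proof.* By complementation it suffices to treat $\Sigma$. Put $A=\mathrm{Mod}(\varphi)$. By Lemma 10, $A\in\Sigma^*_{\alpha,\beta}$ iff $A\subseteq\mathrm{Int}_{\alpha,<\beta}(A)$.

If this holds, then $A$ is saturated, hence decided by every $T\in\mathcal B$. When $[T]\subseteq A$, Lemma 11 applied to any $M\in[T]$ gives $A\in\Lambda_{\alpha,<\beta}(T)$.

Conversely, assume the first clause and let $M\in A$. Since $T_M$ decides $A$, we have $[T_M]\subseteq A$, so $A\in\Lambda_{\alpha,<\beta}(T_M)$. Lemma 11 gives $M\in\mathrm{Int}_{\alpha,<\beta}(A)$. ∎

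### 4.3 Relations with the original and the usual hierarchies

The proof of Lemma 33 in [8] treats finite conjunctions of data and of sentences from earlier difference classes as $\Sigma^{\mathcal L}_\alpha$. This amounts to the following closure property.

**(C)** For all $\alpha$, finite $K\subseteq\mathcal D$ and finite $H\subseteq\Sigma^{\mathcal L}_{<\alpha}$, the set $\mathrm{Mod}(K)\cap\bigcap H$ is in $\Sigma^{\mathcal L}_\alpha$.

**Corollary 13** *In every paradigm, all $\Sigma^{\mathcal L}_{\alpha,\beta}$ formulas are $\Sigma^{\mathcal P}_{\alpha,\beta}$, for $\beta>0$. For formulas decided by every member of $\mathcal B$, the converse always holds when $\alpha=1$, and it holds for all nonnull $\alpha,\beta$ iff (C) holds. Thus Proposition 34 of [8] is true in precisely the paradigms that satisfy (C).*

*Proof.* The complement of a member of $\Sigma^*_{\alpha'}$ is in $\Sigma^*_{\alpha',2}$. Induction on $\alpha$ therefore gives $\Sigma^{\mathcal L}_{\alpha,\beta}\subseteq\Sigma^*_{\alpha,\beta}$, with equality if $\alpha=1$ or if (C) holds. Now apply Proposition 12. If the converse holds for all nonnull $\alpha,\beta$, then Proposition 12 shows that the two hierarchies coincide, and (C) follows from Definition 7. The $\Pi$ and $\Delta$ cases follow by complementation. ∎

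The next example refutes the original statement directly from the definitions, with a first-order language and with both positive and negative data.

**Example 14** Let $\mathcal V$ consist of a constant $c$ and unary predicates $Q,P_0,P_1,\dots$, and let $\mathcal L=\mathcal L^{\mathcal V}_{\omega\omega}$. The worlds are the one-element structures $M_X$, $X\subseteq\mathbb N$, in which $P_n(c)$ holds iff $n\in X$, and $Q(c)$ holds iff $|X|=1$. Put $\mathcal D=\{P_n(c),\neg P_n(c):n\in\mathbb N\}$ and $\mathcal F=\emptyset$. Writing $T_X$ for the diagram of $M_X$, we have $[T_X]=\{M_X\}$, so every formula is decided.

Let $A=\mathrm{Mod}(\neg Q(c))$. Definition 3 gives, in turn:

- $A\in\Lambda_{1,0}(T_X)$ if $|X|\ge2$, with $K$ consisting of two positive data;
- $\overline A\in\Lambda_{1,1}(T_X)$ if $|X|=1$, with $K$ consisting of one positive datum;
- $A\in\Lambda_{1,2}(T_\emptyset)$, with $K=\emptyset$.

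Taking $H=\{A\}$, we get $A\in\Lambda_{2,0}(T)$ whenever $[T]\subseteq A$. So $A$ is $\Sigma^{\mathcal P}_{2,1}$.

Suppose that $A\in\Sigma^{\mathcal L}_{2,1}$. Basic open sets are closed here, so some formula $\chi$ defines a closed set $C$ with $M_\emptyset\in C\subseteq A$. Choose $n$ such that no $P_m$ with $m\ge n$ occurs in $\chi$. For $m>n$, the worlds $M_{\{n,m\}}$ and $M_\emptyset$ agree on all symbols of $\chi$, so $M_{\{n,m\}}\in C$. These worlds converge to $M_{\{n\}}$ as $m\to\infty$. Hence $M_{\{n\}}\in C\subseteq A$, a contradiction.

That example explains why cells must draw on all earlier layers. The next explains why they must allow intersections.

**Example 15** Take two atomic sentences $p,q$ as the data, and three worlds with diagrams $\emptyset$, $\{p\}$ and $\{p,q\}$. The singleton $\mathrm{Mod}(p\wedge\neg q)$ is a $2$-cell, hence $\Sigma^{\mathcal P}_{2,1}$. It is neither open nor closed, so it is not in $\Sigma^{\mathcal L}_{2,1}$, whatever the fragment $\mathcal L$.

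Finally we check that the amended classes have the intended topological meaning. Following Selivanov, let $\mathbf\Sigma^0_1$ be the family of open sets of $\mathbb W$. For $\alpha>1$, let $\mathbf\Sigma^0_\alpha$ consist of the sets

$$\bigcup_{i\in\mathbb N}(U_i\setminus V_i),\qquad U_i,V_i\in\mathbf\Sigma^0_{\alpha_i},\quad 0<\alpha_i<\alpha.\tag{3}$$

We use three standard facts [2, Propositions 2, 3 and 6]. Each class is closed under countable unions and finite intersections. It contains the members of the earlier classes and their complements. For $\alpha>2$, one can take every $U_i=\mathcal W$ in (3). From $\omega_1$ onwards, each class is just the family of all Borel sets.

Let $\mathbf\Sigma_{\alpha,\beta}$ be the difference classes obtained from $\mathbf\Sigma^0_\alpha$ by Definition 5, with all definability requirements dropped.

**Proposition 16** *The fragment $\mathcal L$ can be extended to a countable fragment for which, for all nonnull $\alpha,\beta$, the class $\Sigma^*_{\alpha,\beta}$ consists exactly of the definable members of $\mathbf\Sigma_{\alpha,\beta}$. If every open set is a countable union of closed sets, we can also ensure that $\Sigma^*_{\alpha,\beta}=\Sigma^{\mathcal L}_{\alpha,\beta}$, so that Proposition 34 of [8] holds unamended.*

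*Proof.* The complement of a set of the form (1) is $\overline{\bigcup_iU_i}\cup\bigcup_i(U_i\cap Z_i)$. By induction on $\beta$, the members of $\mathbf\Sigma_{\alpha,\beta}$ and their complements therefore lie in $\mathbf\Sigma^0_{\alpha+1}$. Induction on $\alpha$ then gives $\Sigma^*_{\alpha,\beta}\subseteq\mathbf\Sigma_{\alpha,\beta}$, in any language.

For each Borel set $A$, consider the coordinatewise minimal pairs of nonnull ordinals $(\alpha,\beta)$ with $A\in\mathbf\Sigma_{\alpha,\beta}$. There are countably many, since $\alpha$ determines $\beta$ and is at most the Borel rank of $A$. For each such pair other than $(1,1)$, fix a representation of $A$ witnessing this membership: of the form (3) if $\beta=1$, and of the form (1) otherwise.

Every Borel set is defined by an infinitary sentence. Closing $\mathcal L$ in $\omega$ steps, we thus obtain a countable fragment in which all terms of the chosen representations of definable Borel sets are definable.

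In this fragment, we show by induction on $(\alpha,\beta)$ that each definable $A\in\mathbf\Sigma_{\alpha,\beta}$ is in $\Sigma^*_{\alpha,\beta}$. The classes increase with each index, so we may assume that the pair is minimal for $A$. The case $(1,1)$ is immediate. Otherwise, the induction hypothesis applies to the terms of the chosen representation. For (1), we conclude by Definition 5. For (3), each $U_i\setminus V_i$ is in $\Sigma^*_{\alpha_i,2}$, hence is an $\alpha$-cell.

Under the additional hypothesis, we can choose (3) with every $U_i=\mathcal W$, even when $\alpha=2$. The same induction then places $A$ in $\Sigma^{\mathcal L}_{\alpha,\beta}$. ∎

## 5 Connections with Inductive inference

### 5.1 Basic notions

An *environment* for $T\in\mathcal B$ is an infinite sequence that lists exactly the members of $T$, possibly with pauses $\sharp$. For a finite sequence $\sigma$ of formulas and pauses, $\mathrm{cnt}(\sigma)$ is the set of formulas in it. A *classifier* is a partial map from such finite sequences to $\{0,1\}$.

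**Definition 17** A classifier $f$ *positively classifies* a definable set $A$ if, on every environment for every $T\in\mathcal B$, it converges to $1$ iff $[T]\subseteq A$, and it converges to $0$ only if $[T]\subseteq\overline A$. It *negatively classifies* $A$ if $1-f$ positively classifies $\overline A$. It *classifies* $A$ if it does both.

Let $X_f$ be the set of sequences whose content is included in a member of $\mathcal B$ and on some initial segment of which $f$ is defined. For $\sigma,\tau\in X_f$, let $R_f(\tau,\sigma)$ mean that $\tau$ properly extends $\sigma$ and that $f(\tau),f(\sigma)$ are not both defined and equal. Then $f$ makes *less than $\beta$ mind changes* if $R_f$ is well-founded and its rank function $\rho$ takes values below $\beta$.

(Definition 39 of [8] bounds the length of $R_f$ rather than its ranks. We take this for an off-by-one slip, as for $\beta=1$ it would force $X_f=\emptyset$.)

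### 5.2 Logical complexity and mind changes

The following is Proposition 46 of [8]. The proof applies the ordinal counters of [3], much as in [1, Theorem 3.2] and [8], directly to $(\star)$.

**Proposition 18** *Let $\beta>0$. A definable set $A$ is $[\Sigma^{\mathcal P}_{1,\beta},\Pi^{\mathcal P}_{1,\beta},\Delta^{\mathcal P}_{1,\beta}]$ iff some classifier [positively classifies, negatively classifies, classifies] $A$ with less than $\beta$ mind changes.*

*Proof.* Identify the outputs $1$ and $0$ with the guesses $A$ and $\overline A$. Say that $\sigma$ *$\gamma$-supports* $B$ if $(\star)$ holds for $B$ at $(1,\gamma)$, with $K=\mathrm{cnt}(\sigma)$ and $H=\emptyset$. Support passes to extensions. Given an environment $e$ for $T$, we have $B\in\Lambda_{1,\gamma}(T)$ iff $[T]\subseteq B$ and some initial segment of $e$ $\gamma$-supports $B$.

For the forward direction, let $r(\sigma)$ be the least $\gamma<\beta$, if any, such that $\sigma$ $\gamma$-supports $A$ or $\overline A$. Leave $f$ undefined where $r$ is. Whenever $r$ first becomes defined or decreases, let $f$ guess one of the two sets that is $r(\sigma)$-supported. Otherwise, let it keep its guess. Then $R_f(\tau,\sigma)$ implies $r(\tau)<r(\sigma)$, so $f$ makes less than $\beta$ mind changes.

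If $f$ is ever defined along an environment for $T$, then $r$ settles on some $\gamma$ and $f$ on some guess $B$. We must have $[T]\subseteq B$, since otherwise $(\star)$ gives $\overline B\in\Lambda_{1,<\gamma}(T)$ and $r$ decreases again. Moreover, $f$ does become defined if $A$ is $\Sigma^{\mathcal P}_{1,\beta}$ and $[T]\subseteq A$, or if $A$ is $\Pi^{\mathcal P}_{1,\beta}$ and $[T]\subseteq\overline A$. This proves all three cases.

Conversely, let $f$ be as in the statement. We show by induction on $\rho(\sigma)$ that if $f$ guesses $B$ at $\sigma\in X_f$, then $\sigma$ $\rho(\sigma)$-supports $B$. Let $T\in\mathcal B$ satisfy $\mathrm{cnt}(\sigma)\subseteq T$ and $[T]\not\subseteq B$, and extend $\sigma$ to an environment for $T$. By well-foundedness, $f$ converges on it, and by Definition 17 the limit is correct. So $[T]\subseteq\overline B$, and $f$ guesses $\overline B$ at some later segment $\tau$. Since $\rho(\tau)<\rho(\sigma)$, induction gives $\overline B\in\Lambda_{1,<\rho(\sigma)}(T)$, as required.

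It follows that $B\in\Lambda_{1,<\beta}(T)$ whenever $f$ converges to $B$ on an environment for $T$. This again proves all three cases. ∎

## 6 Conclusion

A formula is inferred from the diagram of a world at layer $\beta$ of level $\alpha$ exactly when that world lies in the $(\alpha,\beta)$-interior of the formula's models. This statement is strong enough to carry its own induction, which is why no record of derivations is needed. Its proof uses only that the definable sets form a countable Boolean algebra, together with Property 2. It also shows what each level must contain for logic and topology to agree: the finite intersections of basic open sets and sets from earlier layers.
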